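# A characterization of maximum norm Lipschitz stability for state constrained parabolic problems with distributed control in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric optimal control problems for semilinear parabolic equations are studied in space dimension $N=2,3$. The control is distributed, enters the equation linearly and has a quadratic cost. Pointwise bounds on the state and on the control are imposed on disjoint compact sets. We prove that coercivity of the second variation, on a subspace determined by the multipliers, implies local Lipschitz stability of the state in $L^\infty$ and of the control and adjoint state in $L^2$. The perturbations may belong to $L^s$ with $N/2+1<s<\infty$, and no regularity of the bounds or of the contact set is needed. The condition is also necessary if the state has only an upper bound, smooth and inactive near the parabolic boundary, the reference data are bounded, and the dependence on the parameter is strong. An example shows that Lipschitz stability can fail in every Hölder norm for the state and in every $L^q$, $q>2$, for the control.

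## 1 Introduction

Robinson's implicit function theorem [20] reduces the stability of a nonlinear control problem to that of a linear-quadratic accessory problem. Coercivity gives estimates of $L^2$ type for the accessory problem, whereas the nonlinearities call for a uniform estimate of the state. For semilinear parabolic equations with *control* constraints, Malanowski and Tröltzsch [17] overcame this discrepancy. Following an idea from [10], they also showed that their coercivity condition is necessary. Their passage from $L^2$ to $L^\infty$ depends on the smoothing effect of the adjoint equation.

With pointwise *state* constraints the adjoint equation contains a measure, and this argument is no longer available. Lipschitz stability is known in situations where square integrable controls already produce bounded states, namely for ordinary differential equations [9, 16] and for elliptic equations in low dimension [11]. For a parabolic equation this happens only if $N=1$. For $N=2,3$ there are sufficient optimality conditions [5, 6, 13] and stability results for mixed control-state constraints [12]. We know of no published Lipschitz estimate in the maximum norm for distributed parabolic control with pure state constraints in these dimensions, and of no necessary condition for one.

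Both are obtained here (Theorem 7.5). The main step is Theorem 4.4. Project a control, in $L^2$, onto the set of controls whose states lie between two arbitrary measurable bounds. Then the state of the projection depends on the given control in a Lipschitz way from $L^s$ to $L^\infty$, for every $s>N/2+1$. The constant is independent of the bounds, and the range of $s$ is the same as without constraints.

The projection is an obstacle problem for an operator of the type $-\partial_t^2+\Delta^2$, which has no maximum principle. We use instead Maz'ya's method of positivity with the fundamental solution as a weight, devised for higher order elliptic equations [19]. For $N=3$, each time slice of our fundamental solution is a Newtonian potential. This reduces the required positivity to a form of an inequality of Mayboroda and Maz'ya [18].

For necessity we follow the plan of [10, 17] and pass to a nearby problem in which a given direction is unconstrained. In our setting the multiplier has no atoms, its support may be irregular, and the direction may be unbounded. We therefore replace the multiplier by a random sum of small bumps, in the manner of Maurey's empirical method.

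In some respects the setting is narrower than that of [17]: the control enters linearly with a quadratic cost, and the boundary condition is of Dirichlet type. Control constraints are admitted only away from the set where the state is constrained. A separation hypothesis of a similar kind is used in [1]. Nothing is claimed for $N\ge4$ or for overlapping constraints, and necessity is proved only for perturbations in $L^s$ with $s<\infty$.

Section 2 states the problem, and Section 3 reduces it to the accessory problem. Section 4 contains the estimate for projections and the example. Section 5 treats the accessory problem. Sufficiency and necessity for the nonlinear problem are proved in Sections 6 and 7.

## 2 Preliminaries

Let $N\in\{2,3\}$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Fix $\nu>0$ and $s\in(N/2+1,\infty)$. For $X=(x,t)$ put
$$\rho(X)=\max\{|x|,|t|^{1/2}\},\qquad B_r(X)=\{X':\rho(X'-X)<r\},\qquad B_r=B_r(0).$$
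The symbols $\nabla$ and $D^2$ refer to $x$. We write $\|\cdot\|_q$ for the norm of $L^q=L^q(Q)$ and $(\cdot,\cdot)$ for the integral of a product over $Q$.

**(A1)** $\Omega\subset\mathbb R^N$ is a bounded domain of class $C^2$. The operator $Ay=-\sum D_j(a_{ij}D_iy)$ is uniformly elliptic, with symmetric Lipschitz coefficients $a_{ij}(x)$.

For $1<q<\infty$ let $W_q=\{y\in W^{2,1}_q(Q):y|_\Sigma=0,\ y(0)=0\}$. We use the following classical facts [14, 15]. For $c\in L^\infty$ the operator $\partial_t+A+c:W_q\to L^q$ is an isomorphism and satisfies the comparison principle. For $r<\infty$,
$$W_q\subset L^r\ \text{ if }\ \tfrac1r\ge\tfrac1q-\tfrac2{N+2},\qquad \nabla W_q\subset L^r\ \text{ if }\ \tfrac1r\ge\tfrac1q-\tfrac1{N+2}.\tag{2.1}$$
Moreover $W_s\subset C(\bar Q)$. The space $W:=W_2$ is embedded in $L^{10}$, and compactly in $L^4$, but not in $L^\infty$. Put
$$Y=W\cap L^\infty,\qquad Z=Y\times L^2\times L^2,\qquad \mathcal P=L^2\times L^s\times L^s .$$

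For $h$ in an open subset $G$ of a Banach space $H$, consider the problem

$(\mathrm P_h)$ Minimize, over $(y,u)\in Y\times L^2$,
$$J_h(y,u)=\int_Q\Big(\psi(X,y,h)+\frac\nu2u^2+f_hy+g_hu\Big)\,dX$$
subject to
$$y_t+Ay+a(X,y,h)=u+d_h,\qquad y\in K,\qquad u\in U,\tag{2.2}$$
where
$$K=\{y\in W:\varphi^a\le y\le\varphi^b\text{ a.e.}\},\qquad U=\{u\in L^2:r^a\le u\le r^b\text{ a.e.}\}.$$

We assume:

**(A2)** The functions $a$ and $\psi$ are measurable in $X$ and twice differentiable in $y$. For $y$ in bounded sets, they and their first two $y$-derivatives are bounded and Lipschitz in $(y,h)$, uniformly in $X$. The map $h\mapsto(f_h,g_h,d_h)\in\mathcal P$ is Lipschitz.

**(A3)** The bounds are measurable with values in $[-\infty,\infty]$, and $U$ contains a bounded function. There are disjoint compact sets $Q_y,Q_u\subset\bar Q$ such that $\varphi^b=-\varphi^a=\infty$ outside $Q_y$ and $r^b=-r^a=\infty$ outside $Q_u$.

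The case $Q_y=\bar Q$, $Q_u=\emptyset$ of pure state constraints is included. We fix a smooth function $\chi:\bar Q\to[0,1]$ which equals $0$ near $Q_y$ and $1$ near $Q_u$.

Let $\mathcal N_K(y)\subset W^*$ and $\mathcal N_U(u)\subset L^2$ denote the normal cones of convex analysis. A triple $\xi=(y,u,p)\in Z$ is a *stationary point* of $(\mathrm P_h)$ if (2.2) holds and the multipliers
$$\langle\mu,z\rangle=\big(p,z_t+Az+a_y(y,h)z\big)-\big(\psi_y(y,h)+f_h,z\big),\qquad\lambda=-(\nu u+p+g_h)\tag{2.3}$$
satisfy $\mu\in\mathcal N_K(y)$ and $\lambda\in\mathcal N_U(u)$. This is the usual optimality system (cf. [4]), with the state multiplier regarded as an element of $W^*$. As in [17], a reference point is assumed to be given.

**(A4)** $\xi_0=(y_0,u_0,p_0)\in Z$ is a stationary point of $(\mathrm P_{h_0})$, with multipliers $\mu_0,\lambda_0$.

An index $0$ denotes evaluation at this point. Put
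$$L=\partial_t+A+a_y^0,\qquad b=\psi^0_{yy}-p_0a^0_{yy}\in L^2,\qquad\mathcal Q(z,w)=\nu(Lz,Lw)+(bz,w),$$
and $\mathcal Q(z)=\mathcal Q(z,z)$. The adjoint $L^*:L^2\to W^*$ is an isomorphism, whose inverse we denote by $L^{-*}$. The function $z\mapsto(bz,z)$ is weakly sequentially continuous on $W$.

**Lemma 2.1.** *Let $\xi$ be a stationary point of $(\mathrm P_h)$ with multipliers $\mu,\lambda$, and let $(y',u')$ be feasible for $(\mathrm P_h)$. Put $z=y-y'$ and $v=u-u'$. If $\varepsilon:=\|\xi-\xi_0\|_Z+\|h-h_0\|_H+\|z\|_\infty\le1$, then $\|Lz-v\|_2\le C\varepsilon\|z\|_W$ and*
$$\Big|J_h(y',u')-J_h(y,u)-\langle\mu,z\rangle-(\lambda,v)-\tfrac12\mathcal Q(z)\Big|\le C\varepsilon\|z\|_W^2 .\qquad\diamond$$

*Proof.* The first estimate follows by subtracting the state equations. By (2.3) and Taylor's formula,
$$J_h(y',u')-J_h(y,u)=\langle\mu,z\rangle+(\lambda,v)+\tfrac\nu2\|v\|_2^2+\tfrac12(\tilde bz,z),$$
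where $\tilde b$ is a mean of $\psi_{yy}-pa_{yy}$ between $y$ and $y'$. Since $\|\tilde b-b\|_2\le C\varepsilon$ and $W\subset L^4$, the second estimate follows. $\square$

## 3 Reduction to the accessory problem

For $\delta=(f,g,d)\in\mathcal P$, the linearized optimality system for $\xi\in W\times L^2\times L^2$ is
$$(\mathrm{LO}_\delta)\qquad\begin{aligned}&L(y-y_0)=u-u_0+d,\qquad y\in K,\quad u\in U,\\&\mu:=\mu_0+L^*(p-p_0)-b(y-y_0)-f\in\mathcal N_K(y),\\&\lambda:=\lambda_0-\nu(u-u_0)-(p-p_0)-g\in\mathcal N_U(u).\end{aligned}$$
It is solved by $\xi_0$ when $\delta=0$. We need the following instance of Robinson's theorem [20].

**Theorem 3.1.** *Suppose that, for all small $\delta\in\mathcal P$, the system $(\mathrm{LO}_\delta)$ has exactly one solution $S(\delta)$ in a fixed neighborhood of $\xi_0$ in $Z$, and that $S$ is Lipschitz into $Z$. Then, for all $h$ near $h_0$, problem $(\mathrm P_h)$ has exactly one stationary point $\xi_h$ in a fixed ball of $Z$ around $\xi_0$, and $h\mapsto\xi_h\in Z$ is Lipschitz.* $\diamond$

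*Proof.* A triple $\xi\in Z$ is stationary for $(\mathrm P_h)$ exactly when it solves $(\mathrm{LO}_\delta)$ with $\delta=\Phi(\xi,h)$, where
$$\Phi(\xi,h)=\begin{pmatrix}f_h-f_0+\psi_y(y,h)-\psi_y^0-p\,(a_y(y,h)-a_y^0)-b(y-y_0)\\ g_h-g_0\\ d_h-d_0-a(y,h)+a^0+a_y^0(y-y_0)\end{pmatrix}\in\mathcal P.$$
By (A2), both $\Phi$ and $D_\xi\Phi$ are Lipschitz near $(\xi_0,h_0)$ and vanish at that point. Hence, for $h$ near $h_0$, the map $S(\Phi(\cdot,h))$ sends a small closed ball around $\xi_0$ into itself and is a contraction with constant $1/2$. Its fixed point is Lipschitz in $h$. $\square$

## 4 A maximum norm estimate for projections

For $k\in L^2$, let $\Pi(k)$ be the minimizer of $\|Ly-k\|_2$ over $y\in K$. Thus $y=\Pi(k)$ if and only if $L^*(k-Ly)\in\mathcal N_K(y)$.

Let $z=\Pi(k')-\Pi(k'')$ and $k=k'-k''$. If $\vartheta\in C^2(\bar Q)$ and $0\le\vartheta\le1$, then $\Pi(k')-\vartheta z$ and $\Pi(k'')+\vartheta z$ belong to $K$. Adding the two variational inequalities and rescaling $\vartheta$, we get
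$$(Lz,L(\vartheta z))\le(k,L(\vartheta z))\qquad\text{for all }\vartheta\in C^2(\bar Q),\ \vartheta\ge0.\tag{4.1}$$
In particular $\|z\|_W\le C\|k\|_2$. We shall construct weights $\vartheta$ for which the left side of (4.1) controls point values of $z$.

The first lemma is a form of the basic inequality of [18], here for functions that need not vanish near the origin.

**Lemma 4.1.** *For $z\in C_c^\infty(\mathbb R^3)$,*
$$\int_{\mathbb R^3}\Big(\frac{(\Delta z)^2}{|x|}+2\Delta z\,\nabla z\cdot\nabla\frac1{|x|}\Big)dx\ge0.\qquad\diamond$$

*Proof.* Write $x=e^\tau\omega$ with $|\omega|=1$, and $z(x)-z(0)=e^\tau v(\tau,\omega)$. The integral equals
$$\int_{\mathbb R}\int_{S^2}(v''+3v'+2v+\Delta_\omega v)(v''+v'+\Delta_\omega v)\,d\omega\,d\tau .$$
Expand $v$ in orthonormal spherical harmonics. Let $w(\tau)$ be a coefficient of degree $l$, and put $\Lambda=l(l+1)$. The functions $w,w',w''$ decay exponentially at both ends, except that for $l=1$ the function $w$ may have a nonzero limit at $-\infty$. After integration by parts, the contribution of $w$ is
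$$\int_{\mathbb R}\big(w''^2+(2\Lambda+1)w'^2+\Lambda(\Lambda-2)w^2\big)d\tau+(2\Lambda-1)w(-\infty)^2 .$$
This is nonnegative, because $\Lambda\in\{0,2,6,\dots\}$ and the last term occurs only for $\Lambda=2$. $\square$

Let $G_\sigma$ be the heat kernel of $\mathbb R^3$, and put
$$\Gamma(x,t)=\frac12\int_{|t|}^\infty G_\sigma(x)\,d\sigma .$$
Then $\Gamma(\cdot,t)$ is the Newtonian potential of $\frac12G_{|t|}$, and $\Gamma_t=-\frac12\operatorname{sgn}(t)G_{|t|}$. Consequently $(-\partial_t^2+\Delta^2)\Gamma$ is the Dirac mass at the origin.

Choose $\eta\in C_c^\infty(B_2)$, nonnegative, of integral one and positive on $\bar B_1$. Put $\eta_\varepsilon=\varepsilon^{-5}\eta(x/\varepsilon,t/\varepsilon^2)$ and $\Gamma_\varepsilon=\Gamma*\eta_\varepsilon$. From the formula for $\Gamma$ we have $|D_x^j\Gamma|\le C\rho^{-1-j}$ for $j\le2$, and $|\Gamma_t|\le C\rho^{-3}$. These majorants are locally integrable, so with $\varrho=\rho+\varepsilon$,
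$$\Gamma_\varepsilon+\varrho|\nabla\Gamma_\varepsilon|+\varrho^2\big(|D^2\Gamma_\varepsilon|+|\partial_t\Gamma_\varepsilon|\big)\le C\varrho^{-1}.\tag{4.2}$$

**Lemma 4.2.** *Let $L_0=\partial_t-\Delta$. For $z\in W^{2,1}_2(\mathbb R^{3+1})$,*
$$\int L_0z\;L_0(\Gamma_\varepsilon z)\ge\frac12\int\eta_\varepsilon z^2 .\qquad\diamond$$

*Proof.* By density we may take $z\in C_c^\infty$. We use the identities $\int L_0z\,L_0w=\int(z_tw_t+\Delta z\,\Delta w)$ and $z\Delta z=\frac12\Delta(z^2)-|\nabla z|^2$. They show that the left side equals
$$\frac12\int\eta_\varepsilon z^2+\int\big(\Gamma_\varepsilon z_t^2-\Delta\Gamma_\varepsilon|\nabla z|^2\big)+\int\big(\Gamma_\varepsilon(\Delta z)^2+2\Delta z\,\nabla z\cdot\nabla\Gamma_\varepsilon\big).$$
For each $t$, the function $\Gamma_\varepsilon(\cdot,t)$ is the Newtonian potential of the nonnegative integrable function $-\Delta\Gamma_\varepsilon(\cdot,t)$. So the second integral is nonnegative. The third is, at each time, a positive superposition of translates of the integral in Lemma 4.1. $\square$

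**Lemma 4.3.** *There are $C,\varepsilon_0>0$ such that for every $X_0\in\bar Q$ and $0<\varepsilon\le\varepsilon_0$ there is a nonnegative $\vartheta\in C^2(\bar Q)$ with*
$$\varepsilon^{-N-2}\int_{Q\cap B_\varepsilon(X_0)}z^2\le(Lz,L(\vartheta z))+C\|z\|_W^2\qquad\text{for all }z\in W,\tag{4.3}$$
*and, for $\varrho=\rho(\cdot-X_0)+\varepsilon$,*
$$\vartheta+\varrho|\nabla\vartheta|+\varrho^2\big(|D^2\vartheta|+|\vartheta_t|\big)\le C\varrho^{2-N}\log(2+1/\varrho).\tag{4.4}$$
$\diamond$

*Proof. Step 1: the whole space, $N=3$.* Let $\mathcal L=\partial_t-\sum\alpha_{ij}D_iD_j+\beta\cdot\nabla+c$ have bounded measurable coefficients, and let $j$ be a bounded function. Suppose that $|\alpha-\mathrm{Id}|+|j-1|\le C\rho$. Let $\theta\ge0$ be a fixed smooth cutoff function, supported in a small cylinder contained in $B_1$ and equal to $1$ near $0$. We claim that $\Theta=\theta\Gamma_\varepsilon$ satisfies, with some $c_0>0$,
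$$c_0\,\varepsilon^{-N-2}\int_{B_{\varepsilon/2}}z^2\le\int j\,\mathcal Lz\,\mathcal L(\Theta z)+C\|z\|^2_{W^{2,1}_2(\mathbb R^{N+1})}.\tag{4.5}$$

Put $\mathcal Dz=|z_t|+|D^2z|+\rho^{-1}|\nabla z|+\rho^{-2}|z|$. Then
$$\int(\mathcal Dz)^2\le C\|z\|^2_{W^{2,1}_2}.\tag{4.6}$$
For the gradient term this is Hardy's inequality in $\mathbb R^3$. For the last term, Hardy's inequality in $t$ gives
$$\int_{\mathbb R}\frac{z(x,t)^2}{(|x|^2+|t|)^2}\,dt\le\frac{4z(x,0)^2}{|x|^2}+8\int_{\mathbb R}z_t(x,t)^2\,dt .$$
We then apply Hardy's inequality in $\mathbb R^3$ to the trace $z(\cdot,0)$, whose $H^1$ norm is at most $C\|z\|_{W^{2,1}_2}$.

On $B_1$ we have
$$|\mathcal Lz|+|L_0z|\le C\mathcal Dz,\qquad|(\mathcal L-L_0)z|\le C\rho\,\mathcal Dz,\qquad\mathcal D(\Theta z)\le C\rho^{-1}\mathcal Dz,$$
the last by (4.2). Hence
$$|j\,\mathcal Lz\,\mathcal L(\Theta z)-L_0z\,L_0(\Theta z)|\le C(\mathcal Dz)^2 .$$
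The function $(1-\theta)\Gamma_\varepsilon$ and those of its derivatives that occur in $L_0$ are bounded uniformly in $\varepsilon$. So (4.5) follows from Lemma 4.2 and (4.6).

*Step 2: the whole space, $N=2$.* Apply Step 1 to the operator $\mathcal L-D_3^2$ and to $z(x,t)\omega(x_3)$, where $\omega\in C_c^\infty(\mathbb R)$ equals $1$ on $[-1,1]$. Integration in $x_3$ gives (4.5) with the weight $\int\Theta\,dx_3$. By (4.2), the weights satisfy (4.4) in both dimensions.

*Step 3: transfer to $Q$.* Extend $a^0_y$ by zero. Extend $z\in W$ by zero for $t<0$, and for $t>T$ as the solution of $z_t+Az=0$ with zero boundary values. The extension has norm at most $C\|z\|_W$ in $W^{2,1}_2(\Omega\times\mathbb R)$. Since $Lz=0$ outside $Q$, the integral $(Lz,L(\vartheta z))$ may be taken over $\Omega\times\mathbb R$.

If the distance from $x_0$ to $\partial\Omega$ exceeds a small fixed number, an affine change of variables and a cutoff of $z$ reduce (4.3) to (4.5).

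Otherwise let $x_1\in\partial\Omega$ be nearest to $x_0$. Choose a $C^2$ chart in which $\Omega$ is locally a half-space and the principal matrix $\alpha$ equals $\mathrm{Id}$ at $x_1$. The size of the chart and the $C^2$ norms of it and its inverse can be taken uniform. Let $j$ be the Jacobian and $\mathsf R$ the reflection in the boundary hyperplane. Extend $z$ oddly, $j$ evenly, and the coefficients so that the operator commutes with $\mathsf R$. The extended $z$ is of class $W^{2,1}_2$, because its trace vanishes.

Throughout the chart, $|\alpha(x)-\alpha(x_0)|\le C|x-x_0|$. On the side of $x_0$ this is Lipschitz continuity. On the other side it follows from $\alpha(x_1)=\mathrm{Id}$ and $|x-x_1|+|x_0-x_1|\le C|x-x_0|$. So (4.5) applies after an affine normalization at $X_0$ and a cutoff of $z$.

The integral in (4.5) over the reflected half equals the integral over the original half with the weight $\Theta\circ\mathsf R$. We therefore take for $\vartheta$ a fixed multiple of $\Theta+\Theta\circ\mathsf R$, written in the original variables, with $\varepsilon$ replaced by a fixed multiple of itself. Estimate (4.4) persists, because $|\mathsf Rx-x_0|\ge|x-x_0|$ on the side of $x_0$. $\square$

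**Theorem 4.4.** *Let (A1) hold, and let $K\ne\emptyset$ be given by arbitrary measurable bounds. If $k',k''\in L^2$ and $k'-k''\in L^s$, then*
$$\|\Pi(k')-\Pi(k'')\|_\infty\le C\|k'-k''\|_s .$$
*The constant depends only on $Q$, $A$, $\|a^0_y\|_\infty$ and $s$.* $\diamond$

*Proof.* Fix $X_0\in Q$. Let $r_i=2^{-i}r_0$, where $r_0$ exceeds the $\rho$-diameter of $Q$, and let $\varepsilon=r_n\le\varepsilon_0$. Partition $Q$ into the sets
$$D_i=Q\cap B_{r_i}(X_0)\setminus B_{r_{i+1}}(X_0)\quad(i<n),\qquad D_n=Q\cap B_{r_n}(X_0).$$
Put $k_i=1_{D_i}(k'-k'')$. We switch on the perturbation one set at a time:
$$z_i=\Pi\Big(k''+\sum_{l\le i}k_l\Big)-\Pi\Big(k''+\sum_{l<i}k_l\Big),\qquad\Pi(k')-\Pi(k'')=\sum_{i=0}^nz_i .$$

Let $[z]$ be the square root of the left side of (4.3). It is a seminorm. By (4.1) and (4.3),
$$[z_i]^2\le(k_i,L(\vartheta z_i))+C\|k_i\|_2^2 .$$
Fix $0<\kappa<2-(N+2)/s$. By (2.1) and Hölder's inequality,
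$$r_i^{-1}\|\nabla z_i\|_{L^2(D_i)}+r_i^{-2}\|z_i\|_{L^2(D_i)}\le Cr_i^{-\kappa}\|z_i\|_W\le Cr_i^{-\kappa}\|k_i\|_2 .$$
On $D_i$ the function $\varrho$ is comparable with $r_i$. Thus (4.4) gives $\|L(\vartheta z_i)\|_{L^2(D_i)}\le Cr_i^{2-N-2\kappa}\|k_i\|_2$, and so
$$[z_i]\le Cr_i^{1-N/2-\kappa}\|k_i\|_2\le Cr_i^{\,2-(N+2)/s-\kappa}\|k'-k''\|_s .$$
The last exponent is positive. Summing, we get $[\Pi(k')-\Pi(k'')]\le C\|k'-k''\|_s$, uniformly in $n$ and $X_0$. Lebesgue's differentiation theorem completes the proof. $\square$

The condition $s>N/2+1$ is needed already when $K=W$. The next result shows that the norms of the state and of the control cannot be raised. It concerns $(\mathrm P_h)$ with $a=\psi=f_h=d_h=0$, $\nu=1$, $g_h=-k$ and $Q_u=\emptyset$.

**Proposition 4.5.** *Let $L=\partial_t-\Delta$ and $\varphi^a=-\infty$. Let $\varphi^b\ge0$ be smooth on $\bar Q$ and vanish exactly on a closed cylinder $\bar B\subset Q$. Let $q>2$ and $\alpha>0$. Then neither $k\mapsto L\Pi(k)\in L^q$ nor $k\mapsto\Pi(k)\in C^\alpha(\bar Q)$ is Lipschitz on any neighborhood of $0$ in $L^\infty$.* $\diamond$

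*Proof.* Place the origin at the center of $B$. Let $F_r\subset B$ be the set where $|x_1|,|x_2|<r$ and $|t|<r^2$, and, if $N=3$, also $|x_3|<r_0$ with $r_0$ small and fixed. Choose $\zeta\in C_c^\infty(Q)$ equal to $1$ on $B$. Choose a nonnegative $\theta_r\in C_c^\infty(Q)$ that vanishes on $F_r$ and is positive on $\bar B\setminus F_{2r}$. Put
$$\hat y=-\varepsilon\theta_r,\qquad\hat k=L\hat y+\varepsilon L^{-*}1_{F_r}.$$
Then $\hat y=\Pi(\hat k)$, and $\|\hat k\|_\infty$ is as small as we wish for a suitable $\varepsilon=\varepsilon(r)>0$.

Write $\Pi(\hat k+\tau L\zeta)=\hat y+\tau w_\tau$ for $\tau>0$. The functions $w_\tau$ are bounded in $W\cap L^\infty$, and the corresponding multiplier is
$$\mu_\tau=\varepsilon1_{F_r}+\tau L^*L(\zeta-w_\tau).$$
From $\langle\mu_\tau,w_\tau\rangle\ge0$ and $w_\tau\le0$ on $F_r$ we get $\varepsilon\int_{F_r}|w_\tau|\le C\tau$. For small $\tau$ the constraint is uniformly inactive outside $F_{2r}$. Hence a weak limit $w^r$ of $w_\tau$, as $\tau\to0$, vanishes on $F_r$ and satisfies
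$$(L(w^r-\zeta),Lz)=0\qquad\text{for all bounded }z\in W\text{ vanishing on }F_{2r}.$$

As $r\to0$, these test functions exhaust a dense subspace of $W$. Indeed, functions with bounded gradient are dense in $W$. They can be cut off by a smooth function of $\log\rho'/\log r$, where $\rho'=((x_1^2+x_2^2)^2+t^2)^{1/4}$, with transition region $r\le\rho'\le\sqrt r$. The derivatives $\nabla$, $D^2$, $\partial_t$ of this cutoff are $O(|\log r|^{-1/2})$ in $L^2$. It follows that $w^r\rightharpoonup\zeta$ in $W$.

If one of the two maps were Lipschitz, then $w^r$ would be bounded in $W_q$ or in $C^\alpha$, uniformly in $r$. In two space variables $W^{2,1}_q$ is embedded in a Hölder space, and for $N=3$ we apply this for almost every $x_3$. In either case the mean of $|w^r|$ over $F_R$ would be at most $CR^\beta$, with $C$ and $\beta>0$ independent of $r$. Letting $r\to0$ gives $1\le CR^\beta$ for all small $R$, which is false. $\square$

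## 5 Stability of the accessory problem

Put $I=\{\lambda_0\ne0\}\cup\{r^a=r^b\}$ and
$$V=\big\{z\in W:\ \langle\mu_0,\vartheta z\rangle=0\text{ for all }\vartheta\in C^\infty(\bar Q),\ \ Lz=0\text{ a.e. on }I\big\}.$$
If $\mu_0$ is a measure and $z$ is continuous, the first requirement says that $z=0$ on the support of $\mu_0$. Our condition is

**(AC)** $\quad\mathcal Q(z)>0$ for all $z\in V\setminus\{0\}$.

Since $(bz,z)$ is weakly continuous, (AC) is equivalent to coercivity of $\mathcal Q$ on $V$. The next lemma uses the standard compactness argument for Legendre forms [3].

**Lemma 5.1.** *Under (AC) there are $\varepsilon,\gamma>0$ with the following property. Let $y,y'\in K$, $u,u'\in U$, $\mu\in\mathcal N_K(y)$, $\lambda\in\mathcal N_U(u)$, $z=y-y'$ and $v=u-u'$. If*
$$\|\mu-\mu_0\|_{W^*}+\|\lambda-\lambda_0\|_2+\|z\|_W\le\varepsilon,\qquad\|Lz-v\|_2\le\varepsilon\|z\|_W,$$
*then $\mathcal Q(z)+\langle\mu,z\rangle+(\lambda,v)\ge\gamma\|z\|_W^2$.* $\diamond$

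*Proof.* Suppose this fails for $\varepsilon=\gamma=1/n$, for every $n$. Put $t_n=\|z_n\|_W$, $w_n=z_n/t_n$ and $\tilde v_n=v_n/t_n$. We may assume that $w_n\rightharpoonup w$, and then $\tilde v_n\rightharpoonup Lw$. The numbers $\langle\mu_n,w_n\rangle$ and $(\lambda_n,\tilde v_n)$ are nonnegative. Hence their sum is at most $Ct_n$, and $\mathcal Q(w_n)\le1/n$.

For smooth $0\le\vartheta\le1$, both $y_n-\vartheta z_n$ and $y_n-(1-\vartheta)z_n$ lie in $K$. Therefore
$$0\le\langle\mu_n,\vartheta w_n\rangle\le\langle\mu_n,w_n\rangle\to0,$$
and $\langle\mu_0,\vartheta w\rangle=0$. In the same way $(\lambda_0,1_DLw)=0$ for every measurable set $D$. Also $\tilde v_n=0$ where $r^a=r^b$. Thus $w\in V$.

By weak lower semicontinuity $\mathcal Q(w)\le0$, so $w=0$. But then $\nu\|Lw_n\|_2^2\le1/n-(bw_n,w_n)\to0$, which contradicts $\|w_n\|_W=1$. $\square$

**Proposition 5.2.** *Under (A1)–(A4) and (AC), the system $(\mathrm{LO}_\delta)$ has, for small $\delta$, exactly one solution in a fixed neighborhood of $\xi_0$ in $W\times L^2\times L^2$. This solution is Lipschitz in $\delta$ with values in that space.* $\diamond$

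*Proof.* Put $u(y)=u_0+L(y-y_0)$, $\mathcal C=\{y\in K:u(y)\in U\}$ and $R=\chi L^{-1}$. For $k\in L^2$ we have $Rk=0$ on $Q_y$ and $LRk=k$ on $Q_u$. We claim that, for $y\in\mathcal C$,
$$\mathcal N_{\mathcal C}(y)=\mathcal N_K(y)+L^*\mathcal N_U(u(y)),\tag{5.1}$$
and that the decomposition $m=\mu+L^*\lambda$ is unique, with $\mu=(1-\chi)m$ and $\lambda=R^*m$.

The inclusion $\supset$ is clear. For the converse, note that $y+(1-\chi)(y'-y)$ and $y+R(u'-u(y))$ lie in $\mathcal C$ whenever $y'\in K$ and $u'\in U$. Uniqueness holds because elements of $\mathcal N_K(y)$ annihilate $\chi W$, while elements of $\mathcal N_U(u)$ vanish outside $Q_u$.

Put $m_0=\mu_0+L^*\lambda_0$ and substitute $\tilde y=y-Rd$. By (5.1), the system $(\mathrm{LO}_\delta)$ is equivalent to
$$\tilde y\in\mathcal C,\qquad m:=m_0+e-\mathcal Q(\tilde y-y_0,\cdot)\in\mathcal N_{\mathcal C}(\tilde y),\tag{5.2}$$
where $e=L^*(\nu d-g)-f-\mathcal Q(Rd,\cdot)\in W^*$. The quantities $y,u,\mu,\lambda,p$ are recovered from $(\tilde y,\delta)$ by continuous affine maps.

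Relation (5.2) is the first order condition for minimizing
$$\mathcal I_e(y)=\tfrac12\mathcal Q(y-y_0)-\langle m_0+e,y-y_0\rangle$$
over $\mathcal C$. By Lemma 5.1, $\mathcal I_0(y)\ge\frac\gamma2\|y-y_0\|_W^2$ on the set of $y\in\mathcal C$ with $\|y-y_0\|_W\le\varepsilon$. The weakly lower semicontinuous functional $\mathcal I_e$ attains its minimum on this set, at distance at most $2\|e\|/\gamma$ from $y_0$. For small $e$ the minimizer therefore solves (5.2).

Let $\tilde y',\tilde y''$ be solutions near $y_0$ belonging to small $e',e''$, and put $z=\tilde y'-\tilde y''$. Since $\langle m'',z\rangle\le0$, Lemma 5.1 gives
$$\langle e'-e'',z\rangle=\mathcal Q(z)+\langle m',z\rangle-\langle m'',z\rangle\ge\gamma\|z\|_W^2 .$$
This proves uniqueness and the Lipschitz estimate. $\square$

**Theorem 5.3.** *The solution in Proposition 5.2 belongs to $Z$ and is Lipschitz in $\delta\in\mathcal P$ with values in $Z$.* $\diamond$

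*Proof.* Consider two solutions. Let $\bar y,\bar u,\bar p,\bar\mu,\bar\lambda$ and $\bar\delta=(\bar f,\bar g,\bar d)$ denote the differences of the corresponding quantities. Put $\pi=L^{-*}(b\bar y+\bar f)$, so that $\bar\mu=L^*(\bar p-\pi)$. Since $W_{3/2}\subset L^{5/2}$, duality gives
$$\|\pi\|_3\le C\|b\bar y+\bar f\|_{5/3}\le C\big(\|b\|_2\|\bar y\|_{10}+\|\bar f\|_2\big)\le C\|\bar\delta\|_{\mathcal P}.$$

Let $k\in L^2$ vanish outside $Q_u$. Then $0=\langle\bar\mu,Rk\rangle=(\bar p-\pi,LRk)$. The difference $LRk-k$ involves only $L^{-1}k$ and its gradient, so $\|LRk-k\|_2\le C\|k\|_{3/2}$ by (2.1). Thus $|(\bar p-\pi,k)|\le C\|\bar p-\pi\|_2\|k\|_{3/2}$, which yields
$$\|\bar p\|_{L^3(Q_u)}\le C\|\bar\delta\|_{\mathcal P}.$$

Pointwise we have $\bar\lambda\bar u\ge0$ and $\bar\lambda+\nu\bar u=-(\bar p+\bar g)$, so $|\bar\lambda|\le|\bar p+\bar g|$. Moreover $\bar\lambda=0$ outside $Q_u$. Hence $\|\bar\lambda\|_\sigma\le C\|\bar\delta\|_{\mathcal P}$ for $\sigma=\min\{s,3\}>N/2+1$.

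Each solution satisfies $y=\Pi(Ly+\nu^{-1}L^{-*}\mu)$. The difference of the two arguments of $\Pi$ is
$$\bar u+\bar d+\nu^{-1}(\bar p-\pi)=\bar d-\nu^{-1}(\bar\lambda+\bar g+\pi).$$
The terms $\bar u$ and $\bar p$, which are controlled only in $L^2$, have cancelled. Theorem 4.4 with the exponent $\sigma$ now gives $\|\bar y\|_\infty\le C\|\bar\delta\|_{\mathcal P}$. Comparison with $\delta=0$ shows that $y\in L^\infty$. $\square$

## 6 Stability of the nonlinear problem: sufficiency

The property to be characterized is the following.

**(LC)** There are $\sigma_1,\sigma_2,\ell>0$ such that, whenever $\|h-h_0\|_H\le\sigma_1$, problem $(\mathrm P_h)$ has exactly one stationary point $\xi_h$ with $\|\xi_h-\xi_0\|_Z\le\sigma_2$. The pair $(y_h,u_h)$ is a local solution of $(\mathrm P_h)$ in $Y\times L^2$. For any two such parameters,
$$\|y_{h'}-y_{h''}\|_\infty+\|y_{h'}-y_{h''}\|_W+\|u_{h'}-u_{h''}\|_2+\|p_{h'}-p_{h''}\|_2\le\ell\,\|h'-h''\|_H .$$

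**Theorem 6.1.** *Assumptions (A1)–(A4) and (AC) imply (LC). Moreover, for $h$ near $h_0$ and all feasible $(y,u)$ with $y$ in a $Y$-ball of fixed radius around $y_h$,*
$$J_h(y,u)\ge J_h(y_h,u_h)+\tfrac\gamma4\|y-y_h\|_W^2 .\qquad\diamond$$

*Proof.* Theorems 3.1 and 5.3 give existence, uniqueness and the Lipschitz estimate. By (2.3), $\mu_h\to\mu_0$ in $W^*$ and $\lambda_h\to\lambda_0$ in $L^2$ as $h\to h_0$.

Put $z=y_h-y$ and $v=u_h-u$. By the first estimate of Lemma 2.1, Lemma 5.1 applies when $h-h_0$ and $\|z\|_Y$ are small. Since $\langle\mu_h,z\rangle$ and $(\lambda_h,v)$ are nonnegative,
$$\langle\mu_h,z\rangle+(\lambda_h,v)+\tfrac12\mathcal Q(z)\ge\tfrac\gamma2\|z\|_W^2 .$$
The second estimate of Lemma 2.1 now gives the growth inequality. $\square$

The SQP method for $(\mathrm P_h)$ determines $\xi^{n+1}$ from the optimality system linearized at $\xi^n$.

**Corollary 6.2.** *Under the same assumptions, for $h$ near $h_0$ and a starting point near $\xi_h$ in $Z$, each SQP step has a locally unique solution, and these iterates converge to $\xi_h$ quadratically in $Z$.* $\diamond$

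*Proof.* The step reads $\xi^{n+1}=S\big(\Phi(\xi^n,h)+D_\xi\Phi(\xi^n,h)(\xi^{n+1}-\xi^n)\big)$. It is locally uniquely solvable by the contraction argument of Theorem 3.1. Subtracting $\xi_h=S(\Phi(\xi_h,h))$ gives
$$\|\xi^{n+1}-\xi_h\|_Z\le\tfrac12\|\xi^{n+1}-\xi_h\|_Z+C\|\xi^n-\xi_h\|_Z^2.\qquad\square$$

## 7 Stability of the nonlinear problem: necessity

In this section (A1)–(A4) are supplemented by two assumptions. The first corresponds to the strong dependence condition of [17].

**(SD)** $H=H^0\times L^s\times L^s\times L^s$. The functions $a$ and $\psi$ depend only on the first component of $h$, and $(f_h,g_h,d_h)$ are the other three components.

**(R)** $\varphi^a=-\infty$, and $f_0,g_0,d_0$ are bounded. There are a compact set $E$ and a relatively open subset $O$ of $\Omega\times(0,T]$ such that
$$E\subset O\subset Q_y,\qquad\varphi:=\varphi^b\in C^2(O),\qquad\operatorname*{ess\,inf}_{Q\setminus E}(\varphi-y_0)>0 .$$

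Contact at the final time is allowed. The sets $E$ and $O$ exist automatically if $Q_u=\emptyset$ and $\varphi\in C^2(\bar Q)$ is positive on the parabolic boundary. Indeed, $\mu_0\ge0$ then gives $p_0\ge-C$ and $u_0\le C$. Hence $y_0\le L^{-1}C'$, and the right side is continuous and vanishes on the parabolic boundary.

Fix a smooth function $\theta:\bar Q\to[0,1]$ with compact support in $O$ and equal to $1$ near $E$. Put
$$e=\theta\varphi+(1-\theta)\|y_0\|_\infty-y_0\ge0 .$$
Near $E$ this is the gap $\varphi-y_0$. We first need some regularity of the reference point. For related regularity results see [7, 8].

**Lemma 7.1.** *Under (R), the functions $P:=L^{-*}\mu_0$, $p_0$ and $u_0$ are bounded, and $y_0\in W_q$ for all $q<\infty$. On $W\cap C(\bar Q)$ the functional $\mu_0$ is given by a nonnegative measure supported in $E\cap\{e=0\}$, and $\mu_0(B_r(X))\le Cr^N$.* $\diamond$

*Proof.* Since $\mu_0\in\mathcal N_K(y_0)$, this functional is nonnegative and annihilates every bounded $z\in W$ that vanishes on $E$. So it is represented by a nonnegative measure on $E$. Since $y_0\pm\theta(\varphi-y_0)\in K$, we also have $\langle\mu_0,\theta e\rangle=0$.

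For bounded $k$ we have $(P,k)=\int L^{-1}k\,d\mu_0$. The Green function of $L$ is nonnegative and at most $C\rho(X-X')^{-N}$ by [2]. Hence $P\ge0$, and $P$ is bounded on $Q_u$.

By (2.3), the function $p_0-P$ is bounded, and $u_0$ is the pointwise projection of $-(p_0+g_0)/\nu$ onto $[r^a,r^b]$. The function $Le+u_0$ is bounded by the state equation. Therefore $Le-P/\nu$ is bounded on $Q$. Choose $M$ so large that $Le\ge-M$ on $Q$ and $Le\ge1$ outside $D:=\{P\le M\}$.

Let $0\le k\le1$, and let $\zeta_n\in W$ solve $L\zeta_n+n1_D\zeta_n=k$. The comparison principle gives
$$0\le\zeta_n\le e+\frac{M+1}n\exp\big(t\|a_y^0\|_\infty\big).$$
Hence $\langle\mu_0,\zeta_n\rangle=\langle\mu_0,\theta\zeta_n\rangle\le C/n$. Integrating the equation over $\Omega$, and using $\int_\Omega A\zeta_n\ge0$ and Gronwall's lemma, we get $n\int_D\zeta_n\le C\|k\|_1$. Consequently
$$(P,k)=\langle\mu_0,\zeta_n\rangle+n\int_DP\zeta_n\le\frac Cn+CM\|k\|_1 .$$
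Letting $n\to\infty$ shows that $P\le CM$. The assertions on $p_0,u_0,y_0$ follow.

Now $e$ is continuous and $\int e\,d\mu_0=0$, which locates the support. Finally, let $\zeta$ be $\theta$ times a standard cutoff function for $B_r(X)$. Then $\mu_0(B_r(X))\le(P,L\zeta)\le Cr^N$. $\square$

Below, $r$ is a small power of $1/2$, and functions are extended evenly across $t=T$. Let $\eta\ge0$ now be a smooth function on $\mathbb R^{N+1}$ of integral one, even in $x$ and supported in $B_1\cap\{t<0\}$. Put
$$\eta_r^X(X')=r^{-N-2}\eta\Big(\frac{x'-x}r,\frac{t'-t}{r^2}\Big),\qquad z_r(X)=(\eta^X_r,z),$$
$$c_r(X)=\int_{B_{4r}(X)}\big(z_t^2+|D^2z|^2+r^{-2}|\nabla z|^2+r^{-4}z^2\big).$$

**Lemma 7.2.** *Assume (R). Every $z\in W$ has a trace $z^*\in L^2(\mu_0)$ such that $\langle\mu_0,\vartheta z\rangle=\int\vartheta z^*d\mu_0$ for smooth $\vartheta$, and*
$$\|z_r-z^*\|_{L^2(\mu_0)}\le Cr\|z\|_W.\tag{7.1}$$
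*If $z\in V$, then $z^*=0$ and*
$$\int c_r\,d\mu_0\le Cr^N(\log r)^2\|z\|_W^2.\tag{7.2}$$
$\diamond$

*Proof.* Let $\|z\|_W=1$. Let $\alpha_r(X)$, $\beta_r(X)$ and $\mathcal E_r(X)^2$ be the means over $B_r(X)$ of $z$, $\nabla z$ and $z_t^2+|D^2z|^2$, respectively. By Fubini's theorem and Lemma 7.1, $\|\mathcal E_r\|_{L^2(\mu_0)}\le C/r$. The parabolic Poincaré inequality reads
$$\int_{B_r(X)}\big(|z-\alpha_r-\beta_r\cdot(x'-x)|^2+r^2|\nabla z-\beta_r|^2\big)\,dX'\le Cr^{N+6}\mathcal E_r^2.\tag{7.3}$$
It implies
$$|\alpha_r-\alpha_{r/2}|+|z_r-\alpha_r|+r|\beta_r-\beta_{r/2}|\le Cr^2\mathcal E_r .$$
Summing over dyadic radii, we find that $\alpha_r$ has a limit $z^*$ in $L^2(\mu_0)$, with
$$\|\alpha_r-z^*\|_{L^2(\mu_0)}\le Cr,\qquad\|\beta_r\|_{L^2(\mu_0)}\le C|\log r| .$$
This proves (7.1). The continuous functions $\theta z_r$ converge to $\theta z$ in $W$, which gives the formula for $\langle\mu_0,\vartheta z\rangle$.

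For $z\in V$ that formula forces $z^*=0$. By (7.3),
$$c_r\le Cr^{N+2}\big(\mathcal E_{4r}^2+r^{-2}|\beta_{4r}|^2+r^{-4}\alpha_{4r}^2\big),$$
and (7.2) follows. $\square$

The next lemma moves the multiplier onto a set on which a given direction can be cut off at small cost.

**Lemma 7.3.** *Assume (R). Let $z\in V$ and $\varepsilon>0$. There are $\hat y\in K$, $\hat\mu\in\mathcal N_K(\hat y)$ and a smooth function $\omega$, equal to $1$ near $Q_u$, such that*
$$\|\hat y-y_0\|_{W_s}+\|L^{-*}(\hat\mu-\mu_0)\|_s+\|\omega z-z\|_W\le\varepsilon,\qquad\operatorname*{ess\,inf}_{\{\omega\ne0\}}(\varphi-\hat y)>0.\qquad\diamond$$

*Proof.* If $\mu_0=0$, take $\hat\mu=0$, $\omega=1$ and $\hat y=y_0-r\theta$ with $r$ small. Otherwise let $m>0$ be the mass of $\mu_0$. Put $n=\lceil r^{1/s-N}\rceil$. Let $X_1,\dots,X_n$ be independent random points with law $\mu_0/m$, and define
$$\hat\mu=\frac mn\sum_{i=1}^n\eta_r^{X_i},\qquad P_i=L^{-*}\eta_r^{X_i}\ge0,\qquad P^{(r)}=m\,\mathbb EP_1 .$$

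*Step 1: the mean.* For $k\in L^2$ and $\zeta=L^{-1}k$,
$$(P^{(r)},k)=\int\zeta_r\,d\mu_0=(P,L(\theta\zeta_r)).$$
The last expression shows that $P^{(r)}$ is bounded in each $L^q$, $q<\infty$, uniformly in $r$. The middle expression and (7.1) give $\|P^{(r)}-P\|_2\le Cr$. By interpolation, $P^{(r)}\to P$ in $L^s$.

*Step 2: the fluctuation.* Let $1/q=1/s+2/(N+2)$, so that $q>1$. By (2.1) and duality, $\|P_1\|_s\le C\|\eta_r^{X_1}\|_q\le Cr^{(N+2)/s-N}$. Hence
$$\varpi:=n^{1-s}\,\mathbb E\|P_1\|_s^s\le Cr^{2-(s-1)/s}\to0 .$$
Rosenthal's inequality [21] states that independent, identically distributed, centered variables $\beta_i$ satisfy, for $s>2$,
$$\mathbb E\Big|\sum_{i=1}^n\beta_i\Big|^s\le C_s\Big(n\,\mathbb E|\beta_1|^s+(n\,\mathbb E\beta_1^2)^{s/2}\Big).$$
We apply it at each point of $Q$ and integrate. This gives
$$\mathbb E\|L^{-*}\hat\mu-P^{(r)}\|_s^s\le C\varpi+Cn^{-s/2}\int_Q(\mathbb EP_1^2)^{s/2}.$$
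Now $\mathbb EP_1^2\le(\mathbb EP_1)^{\frac{s-2}{s-1}}(\mathbb EP_1^s)^{\frac1{s-1}}$. By Hölder's inequality on $Q$, the last term is at most
$$C\|P^{(r)}\|_s^{\frac{s(s-2)}{2(s-1)}}\,\varpi^{\frac s{2(s-1)}}\to0 .$$
Moreover, (7.2) gives $\mathbb E\sum_ic_r(X_i)\le Cr^{1/s}(\log r)^2\to0$. We can therefore choose, for each $r$, points $X_i\in\operatorname{supp}\mu_0$ such that
$$\|L^{-*}(\hat\mu-\mu_0)\|_s+\sum_ic_r(X_i)\to0\qquad\text{as }r\to0.\tag{7.4}$$

*Step 3: the state.* Let $F_R=\bigcup_iB_R(X_i)$. For small $r$ we have $\theta=1$ on $F_{4r}\cap\bar Q$. By mollifying indicator functions, choose smooth $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1=1$ on $F_r$ and $\chi_1=0$ outside $F_{2r}$;
- $\chi_2=1$ on $F_{2r}$ and $\chi_2=0$ outside $F_{4r}$;
- $r|\nabla\chi_j|+r^2(|D^2\chi_j|+|\partial_t\chi_j|)\le C$, independently of the points.

Put
$$\omega=1-\chi_2,\qquad\hat y=y_0+\chi_1e-r(1-\chi_1)\theta .$$
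Then $\hat y\le\varphi$, with equality on $F_r\cap Q$. Hence $\hat\mu\in\mathcal N_K(\hat y)$. Where $\omega\ne0$ we have $\varphi-\hat y=\varphi-y_0+r\theta$, which has a positive lower bound. By (7.4), $\|\omega z-z\|_W^2\le C\sum_ic_r(X_i)\to0$.

It remains to estimate $\chi_1e$. The function $e$ belongs to $W^{2,1}_q(Q)$ with $q=(N+2)s$. So $\nabla e$ is Hölder continuous of order $1-1/s$ with respect to $\rho$, and $e$ is Hölder continuous of order $1-1/(2s)$ in $t$ [14, Chapter II]. Since $e\ge0$ and $e(X_i)=0$, we have $\nabla e(X_i)=0$. Thus
$$|e|+r|\nabla e|\le Cr^{2-1/s}\quad\text{on }F_{2r}\cap Q .$$
As $|F_{2r}|\le Cnr^{N+2}\le Cr^2$, we conclude that
$$\|\chi_1e\|_{W_s}\le Cr^{1/s}+C\|e\|_{W^{2,1}_s(F_{2r}\cap Q)}\to0 .\qquad\square$$

**Lemma 7.4.** *Assume (R) and (SD). Let $z\in V$ and $\varepsilon>0$. There are a parameter $\hat h$, a stationary point $\hat\xi=(\hat y,\hat u,\hat p)$ of $(\mathrm P_{\hat h})$, a function $\hat z\in Y$ with $\hat v:=L\hat z\in L^\infty$, and $c>0$ such that*
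$$\|\hat h-h_0\|_H+\|\hat\xi-\xi_0\|_Z+\|\hat z-z\|_W\le\varepsilon,$$
$$\hat y\le\varphi-c\ \text{ where }\hat z\ne0,\qquad r^a+c\le\hat u\le r^b-c\ \text{ where }\hat v\ne0.\tag{7.5}$$
$\diamond$

*Proof.* Take $\hat y,\hat\mu,\omega$ from Lemma 7.3, and put $\hat p=p_0+L^{-*}(\hat\mu-\mu_0)$. For a positive integer $j$ let
$$D_j=\{X\notin I:\ |Lz|\le j,\ r^b-r^a\ge2/j\},\qquad\hat z=\omega\,L^{-1}(1_{D_j}Lz).$$
Then $\hat z$ and $\hat v$ are bounded, and $\hat v=1_{D_j}Lz$ on $Q_u$. Since $Lz=0$ on $I$, we have $\hat z\to\omega z$ in $W$ as $j\to\infty$.

On $D_j$ let $\hat u$ be the projection of $u_0$ onto $[r^a+1/j,\,r^b-1/j]$. Elsewhere put $\hat u=u_0$. Then $|\hat u-u_0|\le1/j$ and $\lambda_0\in\mathcal N_U(\hat u)$, and (7.5) holds for some $c>0$.

Keep the first component of $h_0$ and define the other three by
$$\begin{aligned}\hat f&=f_0+\psi^0_y-\psi_y(\hat y,h_0)+\hat p\,\big(a_y(\hat y,h_0)-a^0_y\big),\\ \hat g&=g_0-\nu(\hat u-u_0)-(\hat p-p_0),\\ \hat d&=d_0+(\partial_t+A)(\hat y-y_0)+a(\hat y,h_0)-a^0-(\hat u-u_0).\end{aligned}$$
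Then $\hat\xi$ is stationary for $(\mathrm P_{\hat h})$, with multipliers $\hat\mu$ and $\lambda_0$. All the distances are as small as required if we first choose the tolerance in Lemma 7.3 small and then take $j$ large. $\square$

We can now prove the main theorem.

**Theorem 7.5.** *Let $N\in\{2,3\}$, $N/2+1<s<\infty$, and let (A1)–(A4) hold. Then (AC) implies (LC). If (R) and (SD) hold as well, then (AC) and (LC) are equivalent.* $\diamond$

*Proof.* Sufficiency is Theorem 6.1. Assume (R), (SD) and (LC), and let $z\in V$ with $\|z\|_1=1$. We show that $\mathcal Q(z)>0$. Put $k=\operatorname{sgn}z$, so that $(k,z)=1$.

Take $\hat h,\hat\xi,\hat z,c$ from Lemma 7.4. The constants $C,C_1$ below may depend on $z$, but not on $\varepsilon$. For small $\varepsilon$, uniqueness in (LC) gives $\hat\xi=\xi_{\hat h}$. So $(\hat y,\hat u)$ is a local solution of $(\mathrm P_{\hat h})$.

*Step 1: a tilted problem.* For small $\tau>0$ replace $\hat f$ by $\hat f-\tau k$. The feasible set is unchanged, and the cost becomes $J_\tau=J_{\hat h}-\tau(k,y)$. Let $\xi_\tau$ be the stationary point given by (LC), with multipliers $\mu_\tau,\lambda_\tau$. Then $\|\xi_\tau-\hat\xi\|_Z\le C\tau$. Lemma 2.1 at $\xi_\tau$ gives $J_\tau(\hat y,\hat u)\ge J_\tau(y_\tau,u_\tau)-C\tau^2$. Hence, with some $C_1>0$,
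$$J_{\hat h}(y_\tau,u_\tau)\le J_{\hat h}(\hat y,\hat u)+C_1\tau^2.\tag{7.6}$$

*Step 2: a competitor.* Put $\sigma=2C_1\tau$ and $v_\tau=\hat v\,1_{\{|u_\tau-\hat u|\le c/2\}}$. Then $v_\tau\to\hat v$ in $L^s$ as $\tau\to0$.

Apply the implicit function theorem to the map $w\mapsto(\partial_t+A)w+a(y+w,\hat h)-a(y,\hat h)$ from $W_s$ to $L^s$, with the parameter $y\in L^\infty$ near $\hat y$. It shows that the control $u_\tau-\sigma v_\tau$ produces a state $y_\tau-\sigma w_\tau$, where
$$w_\tau\to\big(\partial_t+A+a_y(\hat y,\hat h)\big)^{-1}\hat v\quad\text{in }W_s .$$
This limit is within $C\varepsilon$ of $\hat z$ in $W$. Define
$$\tilde w=\chi w_\tau+(1-\chi)\hat z,\qquad y'=y_\tau-\sigma\tilde w,$$
and let $u'$ be determined from $y'$ by the state equation. Then $y'=y_\tau-\sigma\hat z$ on $Q_y$ and $u'=u_\tau-\sigma v_\tau$ on $Q_u$. Since $y_\tau\to\hat y$ uniformly, (7.5) shows that $(y',u')$ is feasible for small $\tau$.

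For the same reason the state constraint is uniformly inactive at $y_\tau$ where $\hat z\ne0$, and the control constraints are inactive at $u_\tau$ where $v_\tau\ne0$. Therefore
$$\langle\mu_\tau,\tilde w\rangle=\langle\mu_\tau,\hat z\rangle=0,\qquad(\lambda_\tau,u_\tau-u')=0 .$$

*Step 3: comparison of costs.* For small $\tau$ we have $\|\tilde w-z\|_W\le C\varepsilon$. Lemma 2.1 gives
$$J_\tau(y',u')-J_\tau(y_\tau,u_\tau)\le\tfrac12\sigma^2\big(\mathcal Q(z)+C\varepsilon\big).$$
As $\tau\to0$, the pair $(y',u')$ tends to $(\hat y,\hat u)$ in $Y\times L^2$. Local optimality and (7.6) yield
$$0\le J_{\hat h}(y',u')-J_{\hat h}(\hat y,\hat u)\le C_1\tau^2-\tau\sigma(1-C\varepsilon)+\tfrac12\sigma^2\big(\mathcal Q(z)+C\varepsilon\big).$$
Divide by $\tau^2$ and let $\varepsilon\to0$. We obtain $\mathcal Q(z)\ge1/(2C_1)>0$, which proves (AC). $\square$
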